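# A Sharp Computational Limit on Measurement Design for Joint Classification and Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wang et al. design a measurement $\tilde Y=\Phi Y+W$ by maximizing $I(X;\tilde Y)-\beta I(Y;\tilde Y)$, where $X$ is the class of the signal $Y$ and $\beta<0$ rewards both classification and recovery. We study this problem for Gaussian mixture sources, white Gaussian noise and an energy constraint. It is shown to be NP-hard to approximate within any factor above $|\beta|/(1+|\beta|)$, even with one centered Gaussian per class. For $0\le\beta<1$, every positive factor is NP-hard. The bound for $\beta<0$ is matched, up to arbitrarily small errors, by an algorithm that never reads the labels and runs in time polynomial in the problem size and the signal-to-noise ratio. The match requires that the number $m$ of measurements be a large multiple of one plus the logarithm of the inverse smallest mixture weight, and that either $\beta\ge-3$ or the component ranks be a small fraction of $m$. Under these conditions, labels cannot improve the worst-case guarantee of an efficient design method unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

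**Index Terms**—Projection design, mutual information, compressive sensing, Gaussian mixtures, hardness of approximation

## 1 Introduction

Mutual information is a standard criterion for choosing linear measurements. Carson et al. [2] maximize the information about the signal, and Chen et al. [3] maximize the information about its class. Wang et al. [1] combine the two in an information-theoretic metric (ITM) with a weight $\beta$. On their data, $\beta=-0.5$ typically classifies almost as well as a design made for classification while recovering the signal better. Their gradient method carries no global guarantee, which raises the question of how good a guarantee any method can have.

A simple baseline is to ignore the labels. Since $0\le I(X;\tilde Y)\le I(Y;\tilde Y)$, a design that is optimal for recovery attains at least the fraction

$$\alpha(\beta)=\frac{|\beta|}{1+|\beta|}\tag{1}$$

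of the best ITM value for $\beta<0$. This estimate gives up the whole classification term, and at $\beta=-0.5$ it is only $1/3$.

Our main result is that beating (1) is NP-hard. Suppose that a source is promised to admit a nearly ideal design, whose information about the *class* is 99% of the most that any design can obtain about the *signal*. It is still NP-hard to find a design with 1% of that class information, even using any number of measurements and any fixed multiple of the energy.

To show that (1) is the right limit, one also needs an efficient algorithm. The baseline is not one, because recovery design is nonconvex when there are fewer measurements than dimensions. We give a label-blind algorithm that approaches (1) for Gaussian mixtures in white noise, under the conditions on $m$, $\beta$ and the ranks stated in the abstract. These allow a number of measurements that is logarithmic in the dimension.

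Section 2 fixes the model and reviews related work. Section 3 describes the algorithm, Section 4 states the results, and Section 5 constructs the hard sources. Section 6 concludes, and the proofs are in the Appendix.

## 2 Framework

### 2.1 Problem Statement

A component $Z\in\{1,\dots,N\}$ is drawn with probabilities $p_z>0$. Given $Z=z$, the signal is $Y\sim\mathcal N(\mu_z,\Sigma_z)$ in $\mathbb R^n$, where $\Sigma_z$ may be singular. The class $X$ is a function of $Z$. The measurement is $\tilde Y=\Phi Y+W$ with independent noise $W\sim\mathcal N(0,\sigma^2I)$. This is the model of the Gaussian experiments in [1].

A matrix $\Phi\in\mathbb R^{m\times n}$ is *feasible* if $\operatorname{tr}(\Phi\Phi^T)\le m$. Define

$$\mathrm{ITM}(\Phi,\beta)=I(X;\tilde Y)-\beta I(Y;\tilde Y),\qquad \mathrm{OPT}(\beta)=\max_{\Phi\text{ feasible}}\mathrm{ITM}(\Phi,\beta).$$

Logarithms are natural. For $\beta\ge1$ the zero matrix is optimal by data processing. We use three parameters of the source:

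$$\kappa=1+\log\frac1{\min_zp_z},\qquad r=\max_z\operatorname{rank}\Sigma_z,\qquad B=1+\max_z\frac{\|\mu_z\|^2+\operatorname{tr}\Sigma_z}{\sigma^2}.$$

The input lists all parameters as rational numbers. A randomized algorithm is *efficient* if its running time is polynomial in the input length, $m$ and $B$. It *achieves ratio $a$* if, with probability at least $2/3$, it returns a feasible $\Phi$ with $\mathrm{ITM}(\Phi,\beta)\ge a\,\mathrm{OPT}(\beta)-1$. Gaussian sampling and matrix computations are needed only to inverse-polynomial accuracy, and we do not track their rounding errors.

### 2.2 Mutual Information as a Function of the Gram Matrix

Take $\sigma=1$, which amounts to rescaling $Y$. Then $I(Y;\tilde Y)$ depends only on $Q=\Phi^T\Phi$, and we denote it by $\mathcal I(Q)$. Let $E(Q)$ be the covariance of $Y-\mathbb E[Y|\tilde Y]$. The function $\mathcal I$ is concave, with gradient $E/2$ (see [4] for finite alphabets and [5] in general). Thus

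$$\mathcal I(Q')\le\mathcal I(Q)+\tfrac12\operatorname{tr}\big[E(Q)(Q'-Q)\big].\tag{2}$$

For Gaussian mixtures, (2) extends to singular $Q$ by continuity. Concavity and $\mathcal I(0)=0$ give $\mathcal I(\theta Q)\ge\theta\,\mathcal I(Q)$ for $0\le\theta\le1$.

### 2.3 Connections to Earlier Work

When $m\ge n$, concavity makes recovery design a convex program [4], and ratio (1) follows at once. Payaró and Palomar [6] gave an NP-hardness analysis of precoding in the high-SNR limit. Reboredo et al. [7] bounded the number of measurements needed for reliable classification as the noise vanishes.

Two recent results are closest to ours. Bruno and Vaccaro [8] proved that the finite-alphabet information bottleneck, with unrestricted encoders and $0<\beta<1$, is NP-hard to within an inverse-polynomial additive error. Peregudin [9] found sharp approximation thresholds for choosing a subspace of fixed dimension that retains volume from several covariance matrices. His algorithm also rounds a concave relaxation with a Gaussian matrix. Neither paper treats the class information of a linear measurement, and we know of no earlier constant-factor hardness result for the ITM.

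Our reduction uses the linear encoding of Smooth Label Cover due to Guruswami et al. [10], in the form given by Briët, Regev and Saket [11]. Lemma 5 is a vector-valued version of their decoding argument. The new ingredient is the source built on that encoding. Its analysis uses the Gaussian entropy bound behind information discriminant analysis [12]. It also draws on a fact from noncoherent communication: thinly spread signals with unknown gains carry little information [13].

## 3 A Label-Blind Design

### 3.1 Concave Surrogates and Their Gradients

Let $\sigma=1$, and let $G$ be an $m\times n$ matrix of independent $\mathcal N(0,1/m)$ entries. We optimize over $\mathcal Q=\{Q\succeq0:\operatorname{tr}Q\le m\}$ and round $Q$ to $GQ^{1/2}$. Put $S_z(Q)=\Sigma_z^{1/2}Q\Sigma_z^{1/2}$ and

$$\ell_z(Q)=\tfrac12\log\det(I+S_z),\qquad \bar\ell_z(Q)=\tfrac12\mathbb E\log\det(I+GS_zG^T).$$

These are the information about $Y$ given $Z=z$, before and after rounding. The loss is governed by the effective dimension

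$$d_z(Q)=\sum_i\min\{1,\lambda_i(S_z)\}.$$

For a set $\Omega$ of components, let $J_\Omega(Q)$ be $\Pr(Z\notin\Omega)$ times the function $\mathcal I(Q)$ of the source conditioned on $Z\notin\Omega$. It is zero if $\Omega$ contains every component. Define

$$U_\Omega(Q)=J_\Omega(Q)+\sum_{z\in\Omega}p_z\big(\bar\ell_z(Q)+\kappa\big).\tag{3}$$

Each $U_\Omega$ is concave. An unbiased estimate of its gradient is obtained by sampling $Z,Y,W,G$ and taking

$$\Gamma=\begin{cases}\tfrac12(Y-\hat Y)(Y-\hat Y)^T,&Z\notin\Omega,\\[2pt] \tfrac12\Sigma_Z^{1/2}G^T(I+GS_ZG^T)^{-1}G\Sigma_Z^{1/2},&Z\in\Omega.\end{cases}\tag{4}$$

Here $\hat Y=\mathbb E[Y\mid Q^{1/2}Y+W,\ Z\notin\Omega]$, which has a closed form for Gaussian mixtures.

### 3.2 The Algorithm

Fix a small constant $\delta>0$ and put $\Omega(Q)=\{z:d_z(Q)>\delta m\}$.

1) Start at $Q_1=0$. For $t=1,\dots,T$, draw $\Gamma_t$ from (4) with $Q=Q_t$ and $\Omega=\Omega(Q_t)$. Let $Q_{t+1}$ be the Euclidean projection of $Q_t+\frac m{B\sqrt T}\Gamma_t$ onto $\mathcal Q$.
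2) Choose $t$ uniformly and form $\Phi'=GQ_t^{1/2}$ with a fresh $G$. The candidate is $\Phi'/\sqrt\nu$, where $\nu=\max\{1,\|\Phi'\|_F^2/m\}$.
3) Repeat Steps 1 and 2 independently. Return the candidate $\hat\Phi$ with the largest Monte Carlo estimate of $I(Y;\tilde Y)$.

The algorithm uses the mixture representation of $Y$. It uses neither $\beta$ nor the assignment of components to classes.

## 4 Theoretical Analysis

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Suppose $m\ge C\kappa$ and $\eta>0$. With suitable parameters, the algorithm runs in time polynomial in the input length, $m$, $B$ and $1/\eta$. With probability at least $2/3$, its feasible output $\hat\Phi$ satisfies, for all $\beta<0$,*

$$\mathrm{ITM}(\hat\Phi,\beta)\ge(1-\epsilon)\min\{\alpha(\beta),\tfrac34\}\,\mathrm{OPT}(\beta)-|\beta|\eta.\tag{5}$$

*On the same event, for all $\beta<0$ and every feasible $\Phi$ with $\max_z\operatorname{rank}(\Phi\Sigma_z)\le m/C$,*

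$$\mathrm{ITM}(\hat\Phi,\beta)\ge(1-\epsilon)\,\alpha(\beta)\,\mathrm{ITM}(\Phi,\beta)-|\beta|\eta.\tag{6}$$

The next theorem is the main result. In it, $\Phi$ may have any number of rows, and $\omega(\Phi)=\operatorname{tr}(\Phi\Phi^T)/m$ is its energy relative to the budget.

**Theorem 2.** *Fix $\epsilon\in(0,1)$ and $C\ge1$. Consider instances with centered equiprobable components, equiprobable classes, polynomially bounded $B$ and $C(\kappa+r)\le m\le n$. Each is given with a number $I_0\ge1/\epsilon$ such that*

$$I(Y;\tilde Y)\le\omega(\Phi)\,I_0\quad\text{for every }\Phi.\tag{7}$$

*It is NP-hard to distinguish the following cases.*

- *YES: some feasible $\Phi$ has $I(X;\tilde Y)\ge(1-\epsilon)I_0$.*
- *NO: every $\Phi$ has $I(X;\tilde Y)\le\epsilon\,(1+\omega(\Phi))\,I_0$.*

*This remains true under either one of two restrictions: (i) every class is a single Gaussian, or (ii) the number of classes depends only on $\epsilon$. If the requirement $C(\kappa+r)\le m$ is dropped, the YES matrix can be taken to satisfy $\Phi\Phi^T=I_m$.*

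**Corollary 3.** *Fix a rational $\beta$ and $\epsilon>0$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(a) If $\beta<0$, no efficient algorithm achieves ratio $\alpha(\beta)+\epsilon$. If $0\le\beta<1$, none achieves ratio $\epsilon$. Both statements hold on the instances with $m\ge C(\kappa+r)$, for every fixed $C$, even if the algorithm may use extra rows at the same total energy.*

*(b) If $\beta<0$ and $C$ is large enough, an efficient label-blind algorithm achieves ratio $\alpha(\beta)-\epsilon$ whenever $m\ge C(\kappa+r)$. For $-3\le\beta<0$, the condition $m\ge C\kappa$ suffices.*

*(c) If $\beta<0$ and $C$ is large enough, the same ratio is achieved for every Gaussian mixture and every $m$, provided that the algorithm may use $\lceil C\max\{m,\kappa\}\rceil$ rows at the same total energy.*

### 4.1 Discussion

For the values $\beta=-0.5,-1,-1.5,-2$ used in [1], the best ratios are $1/3$, $1/2$, $3/5$ and $2/3$. This holds for arbitrary covariances, in the limit of large $m/\kappa$.

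The hardness does not come from a conflict between the two goals. In a YES instance, one matrix is nearly optimal for classification and recovery at once. The difficulty lies in finding it.

These are worst-case statements, and they are consistent with the gains from labels observed in [1]. The number of classes in Theorem 2 grows as $\epsilon$ decreases, so the theorem says nothing about two classes. Its last sentence gives the same hardness factors under the orthonormality constraint of [1], but we have a matching algorithm only under the energy constraint. For $m<n$ without extra rows, we do not determine the best ratio when $m/\kappa$ is bounded, or when $\beta<-3$ and the ranks are unrestricted.

## 5 The Hard Sources

### 5.1 Smooth Label Cover

An instance consists of a regular graph $(V,\mathcal E)$, finite alphabets $\mathcal A$ and $\mathcal A'$, and a map $\pi_{ev}:\mathcal A\to\mathcal A'$ for each edge $e$ and endpoint $v$. An assignment $a:V\to\mathcal A$ satisfies $e=\{u,v\}$ if $\pi_{eu}(a(u))=\pi_{ev}(a(v))$. We call elements of $\mathcal A$ *symbols*, to keep them apart from class labels.

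We use the following result of [10], as stated in [11, Theorem 2.1]. For all $\zeta,\xi>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which every assignment satisfies less than a fraction $\zeta$ of them. The alphabet sizes depend only on $\zeta$ and $\xi$, and the instances have three properties.

- For each $v$ and $a\ne a'$, at most a fraction $\xi$ of the edges $e$ at $v$ have $\pi_{ev}(a)=\pi_{ev}(a')$.
- Every fiber $\pi_{ev}^{-1}(b)$ has at most $t$ elements, where $t$ depends only on $\zeta$.
- Every set of $s|V|$ vertices contains at least $(s^2/2)|\mathcal E|$ edges.

Let $\mathcal S\subset\mathbb R^{V\times\mathcal A}$ be the subspace defined by

$$\sum_{a\in\pi_{eu}^{-1}(b)}x_{u,a}=\sum_{a\in\pi_{ev}^{-1}(b)}x_{v,a}\qquad(e=\{u,v\}\in\mathcal E,\ b\in\mathcal A').\tag{8}$$

It contains the indicator vector of every satisfying assignment. Its orthogonal projector $\Pi$ is rational and computable in polynomial time.

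### 5.2 The Mixture

Let $R\ge3$ be a large integer constant and $D=R^2$. Let $\mathbb F$ be the field with $2^D$ elements. Fix a bijection $\chi:\mathbb F\to\{\pm1\}^D$ and a set $\mathcal C\subset\mathbb F$ of $2R^4$ *colors*. For an integer $k$ chosen below, draw independently:

- a uniform vertex $v\in V$;
- a uniform coloring $c\in\mathcal C^{\mathcal A}$;
- uniform pairs $w_j=(w_{j0},w_{j1})\in\mathbb F^2$, for $j=1,\dots,k$;
- standard Gaussian gains $g_{j,a}$, for $j=1,\dots,k$ and $a\in\mathcal A$.

In $\mathbb R^n=\mathbb R^{V\times\mathcal A}\otimes\mathbb R^k\otimes\mathbb R^D$, with $\mathbf e$ denoting standard basis vectors, define

$$Y=\sum_{j=1}^k\sum_{a\in\mathcal A}g_{j,a}\;(\Pi\mathbf e_{v,a})\otimes\mathbf e_j\otimes\chi(w_{j0}+c_aw_{j1}).\tag{9}$$

Given $Z=(v,c,w_1,\dots,w_k)$, the signal is a centered Gaussian of rank at most $k|\mathcal A|$.

For restriction (i), take $X=Z$ and $k=\lceil\log_2(|V||\mathcal C|^{|\mathcal A|})\rceil$. For restriction (ii), take $k=1$ and $X=w_1$. For any $m\ge kD$, set

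$$\sigma^2=\frac m{kR|V|},\qquad I_0=\frac{kR}2.\tag{10}$$

A measurement that selects one symbol at each vertex receives a sign vector times a single unknown gain. Of the roughly $R/2$ nats it obtains per block $j$, only $O(\log R)$ are lost for classification. A measurement that spreads over many symbols sees nearly the same covariance for every $w_j$. In a NO instance, the projector $\Pi$ forces such spreading at almost every vertex. The remaining vertices contribute little, however much energy they receive, because $w_j$ has bounded entropy.

## 6 Conclusions

For Gaussian mixtures in white noise under an energy constraint, approximating the ITM beyond $|\beta|/(1+|\beta|)$ is NP-hard for every $\beta<0$. Under the conditions of Corollary 3, a design that ignores the labels reaches this limit. A better guarantee for a supervised method must therefore rely on further assumptions about the source. Sources with a small fixed number of classes, and the Poisson model of [1], are natural cases to examine next.

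## Appendix: Proofs of Theorems

### A.1 Proof of Theorem 1

Throughout, $\sigma=1$, $\delta$ is sufficiently small, and $m\ge\kappa/\delta^2$. In particular, $m\ge\delta^{-2}$ and $\log N\le\delta^2m$. Constants in $O(\cdot)$ are absolute.

**Lemma 1.** *For every $\Omega$ and $\Phi$, with all functions evaluated at $Q=\Phi^T\Phi$,*

$$J_\Omega+\sum_{z\in\Omega}p_z\ell_z\le I(Y;\tilde Y)\le J_\Omega+\sum_{z\in\Omega}p_z(\ell_z+\kappa),\qquad I(X;\tilde Y)\le J_\Omega+\kappa\sum_{z\in\Omega}p_z.$$

**Proof.** Let $Z'=Z$ if $Z\in\Omega$ and $Z'=0$ otherwise, and let $p=\Pr(Z\in\Omega)$. Then

$$0\le I(Z';\tilde Y)\le H(Z')\le p(\kappa-1)-(1-p)\log(1-p)\le p\kappa.$$

The first claim follows from $I(Y;\tilde Y)=I(Z';\tilde Y)+I(Y;\tilde Y|Z')$. For the second,

$$I(X;\tilde Y)\le I(Z;\tilde Y)=I(Z';\tilde Y)+(1-p)\,I(Z;\tilde Y\mid Z\notin\Omega),$$

and the last term is at most $J_\Omega$ by data processing. □

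**Lemma 2.** *If a mixture of at most $N$ Gaussians has $d_z(Q)\le\delta m$ for all $z$, then*

$$\mathbb E\,\mathcal I(Q^{1/2}G^TGQ^{1/2})\ge\big(1-O(\delta^{1/4})\big)\,\mathcal I(Q).$$

**Proof.** Replacing $Y$ by $Q^{1/2}Y$, we may assume $Q=I$. Given $Z=z$, split $Y=Y_1+Y_2$ into independent Gaussians. The part $Y_1$ carries the mean and the eigenvalues of $\Sigma_z$ above $\sqrt\delta$, of which there are at most $\sqrt\delta\,m$. The covariance $T_z$ of $Y_2$ satisfies $\|T_z\|\le\sqrt\delta$ and $\operatorname{tr}T_z\le\delta m$. Put $\bar T=\sum_zp_zT_z$.

The difference of any two points in the support of $Y_1$ lies in one of $N^2$ subspaces of dimension at most $3\sqrt\delta\,m$. With probability $1-O(\delta)$, the following hold:

1. $\|Gh\|\ge(1-3\delta^{1/4})\|h\|$ for every $h$ in these subspaces.
2. $\|GT_z^{1/2}\|\le3\delta^{1/4}$ for every $z$.
3. $\operatorname{tr}(G\bar TG^T)\ge(1-\delta^{1/4})\operatorname{tr}\bar T$.

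To check this, we use standard Gaussian matrix bounds [14]. On a subspace of dimension $d$, the least singular value of $G$ is below $1-\sqrt{d/m}-x$ with probability at most $e^{-mx^2/2}$. So item 1 fails with probability at most $N^2e^{-\sqrt\delta m/2}$. Next, $\mathbb E\|GT_z^{1/2}\|\le\|T_z\|^{1/2}+(\operatorname{tr}T_z/m)^{1/2}$, so by Gaussian concentration item 2 fails with probability at most $Ne^{-m/2}$. By Chebyshev's inequality, item 3 fails with probability at most $2/(m\sqrt\delta)$.

Fix such a $G$ and let $\tilde Y=GY+W$. Put $\hat Y_i=\mathbb E[Y_i|\tilde Y]$ and $\check Y_2=\mathbb E[Y_2|\tilde Y,Z,Y_1]$. For a matrix $A$, write

$$a_A=\mathbb E\|A(Y_1-\hat Y_1)\|^2,\qquad b_A=\mathbb E\|AY_2\|^2.$$

Given $Z=z$, the vector $\check Y_2$ is centered with covariance $T_z^{1/2}K(I+K)^{-1}T_z^{1/2}$, where $K=T_z^{1/2}G^TGT_z^{1/2}$. By item 2 and Jensen's inequality,

$$\mathbb E\|A\hat Y_2\|^2\le\mathbb E\|A\check Y_2\|^2\le9\sqrt\delta\,b_A.$$

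The error $Y_1-\hat Y_1$ is a function of $(\tilde Y,Y_1)$ and is orthogonal to every function of $\tilde Y$. Hence, with $E=E(G^TG)$,

$$\operatorname{tr}(AEA^T)=a_A+b_A-\mathbb E\|A\hat Y_2\|^2+2\,\mathbb E\langle A(Y_1-\hat Y_1),A\check Y_2\rangle.$$

The Cauchy–Schwarz inequality now gives

$$\big|\operatorname{tr}(AEA^T)-(a_A+b_A)\big|\le12\delta^{1/4}(a_A+b_A).\tag{11}$$

If $Y_1'$ is a conditionally independent copy of $Y_1$ given $\tilde Y$, then $a_A=\frac12\mathbb E\|A(Y_1-Y_1')\|^2$. Item 1 therefore gives $a_G\ge(1-6\delta^{1/4})a_I$, and item 3 gives $b_G\ge(1-\delta^{1/4})b_I$.

Applying (11) with $A=G$ and $A=I$, we get $\operatorname{tr}(EG^TG)\ge\theta\operatorname{tr}E$ for a constant $\theta=1-O(\delta^{1/4})$ in $(0,1)$. By (2),

$$\mathcal I(G^TG)\ge\mathcal I(\theta I)\ge\theta\,\mathcal I(I).$$

For all other $G$ we use $\mathcal I\ge0$. □

**Lemma 3.** *If $d_z(Q)>\delta m$, then $\bar\ell_z(Q)\ge\delta m/8$.*

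**Proof.** Choose $S'$ with $0\preceq S'\preceq S_z$, $S'\preceq I$ and $\operatorname{tr}S'=\delta m$. The Gaussian fourth-moment formula gives

$$\mathbb E\operatorname{tr}\big[(GS'G^T)^2\big]=(1+\tfrac1m)\operatorname{tr}(S'^2)+\tfrac1m(\operatorname{tr}S')^2\le\tfrac32\delta m.$$

The claim follows from monotonicity of the determinant and $\log(1+x)\ge x-x^2/2$. □

**Lemma 4.** *For every $\epsilon'>0$ there is $m_0$ such that $m\ge m_0$ and $\operatorname{rank}Q\le m$ imply $\bar\ell_z(Q)\ge(1-\epsilon')\frac34\ell_z(Q)$.*

**Proof.** Let $\lambda_1,\dots,\lambda_m$ be the nonzero eigenvalues of $S_z$, padded with zeros. By rotation invariance, $2\bar\ell_z=f(\lambda)$, where

$$f(\lambda)=\mathbb E\log\det M,\qquad M=I+\sum_{i=1}^m\lambda_ig_ig_i^T,$$

and the $g_i\sim\mathcal N(0,I_m/m)$ are independent. The function $f$ is symmetric, and $\partial_i\partial_jf=-\mathbb E(g_i^TM^{-1}g_j)^2\le0$. So replacing two vectors by their coordinatewise minimum and maximum does not increase the sum of their $f$-values.

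Start from the $m$ cyclic shifts of $\lambda$ and apply the comparisons of a sorting network. The result is the $m$ constant vectors $\lambda_i\mathbf 1$. Thus, as in Lorentz's rearrangement inequality,

$$f(\lambda)\ge\sum_ih_m(\lambda_i),\qquad h_m(s)=f(s\mathbf 1)/m.$$

It remains to compare $h_m(s)$ with $\frac34\log(1+s)$. For $s\le1/6$, the moment formula in Lemma 3 gives $h_m(s)\ge s-\frac32s^2\ge\frac34s$. For $s\ge e^{15}$, the Bartlett decomposition and $\mathbb E\log(\chi^2_i/i)\ge\mathbb E\log\chi_1^2>-2$ give

$$h_m(s)\ge\log s+\frac1m\sum_{i=1}^m\mathbb E\log\frac{\chi_i^2}m\ge\log s-3\ge\tfrac34\log(1+s).$$

For the remaining interval, write $s=u^2-u$ with $u\ge1$. The Marchenko–Pastur law gives $h_m(s)\to h(s)=2\log u-1+1/u$; see [15]. The convergence is uniform on compact intervals, since each $h_m$ is monotone and $h$ is continuous. Finally, $h(s)-\frac34\log(1+s)$ vanishes at $u=1$, and its derivative in $u$ is

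$$\frac{(2u-1)(u-2)^2}{4u^2(u^2-u+1)}\ge0.\qquad\square$$

**Proof of Theorem 1.** Take $C=\delta^{-2}$. Let $Q^*$ attain $U^*=\max_{Q\in\mathcal Q}\min_\Omega U_\Omega(Q)$.

*The surrogate bounds the metric.* Let $\Phi$ be feasible and $Q=\Phi^T\Phi$. Put $a=\min\{\alpha(\beta),3/4\}$ for (5), and $a=\alpha(\beta)$ for (6). For small $\delta$ we have $\bar\ell_z(Q)\ge(1-\epsilon/2)\,a\,\ell_z(Q)$ for all $z$. In the first case this is Lemma 4. In the second it is Lemma 2 applied to the single component $z$, since $d_z(Q)\le\operatorname{rank}(\Phi\Sigma_z)\le\delta m$.

Because $a(1+|\beta|)\le|\beta|$, Lemma 1 gives, for every $\Omega$,

$$a\,\mathrm{ITM}(\Phi,\beta)\le|\beta|\Big[J_\Omega+\sum_{z\in\Omega}p_z(a\ell_z+\kappa)\Big]\le\frac{|\beta|\,U_\Omega(Q)}{1-\epsilon/2}.$$

Hence

$$|\beta|\,U^*\ge(1-\epsilon/2)\,a\,\mathrm{ITM}(\Phi,\beta).\tag{12}$$

*Rounding preserves the surrogate.* Let $Q\in\mathcal Q$ and $\Omega=\Omega(Q)$. Lemma 3 gives $\kappa\le8\delta\,\bar\ell_z(Q)$ for $z\in\Omega$. Apply the lower bound of Lemma 1 to $GQ^{1/2}$, and Lemma 2 to the source conditioned on $Z\notin\Omega$. This yields

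$$\mathbb E\,\mathcal I(Q^{1/2}G^TGQ^{1/2})\ge\big(1-O(\delta^{1/4})\big)\,U_{\Omega(Q)}(Q).\tag{13}$$

*Gradient ascent reaches $U^*$.* We use the argument of online gradient ascent [16]. Gaussian fourth moments give $\mathbb E\|\Gamma_t\|_F^2=O(B^2)$. With step size $\rho=m/(B\sqrt T)$, the projection satisfies

$$2\rho\langle\Gamma_t,Q^*-Q_t\rangle\le\|Q_t-Q^*\|_F^2-\|Q_{t+1}-Q^*\|_F^2+\rho^2\|\Gamma_t\|_F^2.$$

Sum over $t$ and take expectations. Each $U_{\Omega(Q_t)}$ is concave and is at least $U^*$ at $Q^*$, so

$$\frac1T\sum_t\mathbb E\,U_{\Omega(Q_t)}(Q_t)\ge U^*-O(mB/\sqrt T).$$

By (13), a polynomial $T$ makes $F=\mathcal I(\Phi'^T\Phi')$ satisfy $\mathbb EF\ge(1-O(\delta^{1/4}))U^*-\eta/4$.

*Selection.* We have $\mathbb E\nu\le1+\sqrt{2/m}$, $\mathbb E\nu^2=O(1)$ and $\mathbb EF^2=O(m^2B^2)$. After polynomially many repetitions, the sample means of $F$ and $\nu$ are within $\eta/4$ and $\delta$ of their expectations, with probability at least $0.9$. The $i$th normalized candidate has signal information at least $F_i/\nu_i$, and $\max_iF_i/\nu_i\ge\sum_iF_i/\sum_i\nu_i$.

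Candidates are evaluated through the identity

$$I(Y;\tilde Y)=H(Z)-H(Z|\tilde Y)+\sum_zp_z\ell_z.\tag{14}$$

The posterior entropy of $Z$ is explicit and lies in $[0,\log N]$. Polynomially many samples therefore estimate all candidates to within $\eta/4$, with probability at least $0.9$.

For small $\delta$, the output thus has $I(Y;\tilde Y)\ge(1-\epsilon/2)U^*-\eta$. Since $\mathrm{ITM}(\hat\Phi,\beta)\ge|\beta|\,I(Y;\tilde Y)$, inequality (12) gives (5) and (6). □

### A.2 Proof of Theorem 2

**Lemma 5.** *For every $\eta\in(0,1)$, the parameters $\zeta,\xi$ can be chosen so that NO instances have the following property. Let $(x_{v,a})$ be vectors in any Euclidean space that satisfy (8), and let $P=\mathbb E_v\sum_a\|x_{v,a}\|^2$. Then for every $\tau>0$,*

$$\Pr_v\Big(\max_a\|x_{v,a}\|^2\ge\tau\Big)\le\eta\,(1+P/\tau).$$

**Proof.** We follow [10], [11]. Put $K=2/\eta^2$. Choose $\zeta=\eta^6/1024$, which determines $t$. Then choose $\xi$ so that $\xi(16t^2K)^2\le\eta^2/16$.

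Rescale so that $\tau=1$, and suppose the inequality fails. Then the probability exceeds $\eta$, and $P<1/\eta$. By Markov's inequality, the set

$$V_0=\Big\{v:\ \max_a\|x_{v,a}\|\ge1,\ \sum_a\|x_{v,a}\|^2\le K\Big\}$$

contains at least a fraction $\eta/2$ of the vertices. It therefore contains at least a fraction $\eta^2/8$ of the edges.

For $v\in V_0$, the list $L_v=\{a:\|x_{v,a}\|\ge1/(4t)\}$ has at most $16t^2K$ elements. Discard every edge $e$ with an endpoint $v\in V_0$ at which $\pi_{ev}$ is not injective on $L_v$. A union bound over pairs shows that at most a fraction $\xi(16t^2K)^2$ of all edges is discarded. At least $(\eta^2/16)|\mathcal E|$ edges inside $V_0$ remain.

Let $e=\{u,v\}$ be one of them. Choose $a$ with $\|x_{v,a}\|\ge1$ and put $b=\pi_{ev}(a)$. No other symbol of this fiber is in $L_v$, so the sum at $v$ in (8) has norm at least $3/4$. The sum at $u$ is the same vector. It has at most one term from $L_u$, and its other terms have total norm at most $1/4$. So some $a'$ with $\pi_{eu}(a')=b$ has $\|x_{u,a'}\|\ge1/2$.

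Assign to each $v\in V_0$ an independent uniform symbol among those with $\|x_{v,a}\|\ge1/2$. There are at most $4K$ of them. The expected fraction of satisfied edges is at least $(\eta^2/16)(4K)^{-2}=\zeta$, a contradiction. □

**Lemma 6.** *Suppose that $O\sim\mathcal N(0,I+M_w)$ given a finitely valued variable $w$, where $M_w\succeq0$. Then $I(w;O)\le\frac14\mathbb E\|M_w-\mathbb EM_w\|_F^2$.*

**Proof.** Let $\psi(M)=\log\det(I+M)$. The Gaussian entropy bound gives $I(w;O)\le\frac12[\psi(\mathbb EM_w)-\mathbb E\psi(M_w)]$. On the positive semidefinite cone, the second derivative of $\psi$ in a direction $\Delta$ is at least $-\|\Delta\|_F^2$. Taylor's formula at $\mathbb EM_w$ completes the proof. □

**Proof of Theorem 2.** Choose $R\ge6/\epsilon$ large enough that

$$\tfrac32+\tfrac12\log(1+R)+\log(2R^4)\le\epsilon R/2.\tag{15}$$

Apply Lemma 5 with $\eta=1/(2R^4)$, and construct the source (9).

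*Size.* The numbers $R$, $D$ and $|\mathcal A|$ depend only on $\epsilon$, and $k=O(\log|V|)$. So $N=|V||\mathcal C|^{|\mathcal A|}4^{Dk}$ is polynomial in $|V|$, and $\kappa+r=O(\log|V|)$. Take an integer $m=O(\log|V|)$ with $m\ge\max\{kD,C(\kappa+r)\}$. We may assume that $|V|$ exceeds any given constant, so $m\le n$.

All data are rational and computable in polynomial time. The bound $\operatorname{tr}\Sigma_z\le k|\mathcal A|D$ and (10) show that $B$ is polynomially bounded. Also $I_0\ge1/\epsilon$, and under (ii) there are $4^D$ classes.

*Signal information.* Given $\Phi$, put $\Psi=\sigma^{-1}\Phi(\Pi\otimes I_k\otimes I_D)$. Let $\Psi_{j,v,a}$ be its block of $D$ columns with index $(v,a,j)$. Then

$$\frac{\tilde Y}\sigma=\sum_jy_j+\frac W\sigma,\qquad y_j=\sum_ag_{j,a}\Psi_{j,v,a}\,\chi(w_{j0}+c_aw_{j1}).$$

Write $P_{j,v,a}=\|\Psi_{j,v,a}\|_F^2$, $P_{j,v}=\sum_aP_{j,v,a}$ and $P_j=\mathbb E_vP_{j,v}$. The gains are independent and centered, and each sign vector is uniform. Hence

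$$\mathbb E\Big\|\sum_jy_j\Big\|^2=\sum_jP_j=\frac{\|\Psi\|_F^2}{|V|}\le kR\,\omega(\Phi).\tag{16}$$

The information in a unit-variance Gaussian channel is at most half the received energy. This proves (7).

*YES case.* Let $x\in\mathcal S$ be the indicator vector of a satisfying assignment $a(\cdot)$. Take

$$\Phi=\sqrt{\frac m{kD|V|}}\;x^T\otimes I_k\otimes I_D,$$

padded with zero rows. It is feasible, and if one chooses $m=kD$ its rows are orthonormal. Since $\Pi x=x$, the informative part of $\tilde Y/\sigma$ consists of $k$ blocks

$$\sqrt{R/D}\;g_{j,a(v)}\,u_j+W_j,\qquad u_j=\chi(w_{j0}+c_{a(v)}w_{j1}),$$

with independent $W_j\sim\mathcal N(0,I_D)$. Given $v$, $c$ and the gains, the $u_j$ are independent uniform sign vectors.

Consider a uniform sign observed at signal-to-noise ratio $s$, and let $\mu$ be the output law. Since $1+\chi^2(\mu\,\|\,\mathcal N(0,1))=\cosh s$, the information is

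$$\frac s2-\mathrm{KL}\big(\mu\,\|\,\mathcal N(0,1)\big)\ge\frac s2-\log\cosh s\ge\frac{s-s^2}2.$$

Apply this to each of the $kD$ coordinates with $s=Rg^2/D$. As $(v,c,g)\to Y\to\tilde Y$ is a Markov chain and $D=R^2$,

$$I(Y;\tilde Y)\ge I(Y;\tilde Y\mid v,c,g)\ge k\Big(\frac R2-\frac32\Big).$$

Under (i), given $X$, each block is a rank-one Gaussian of energy $R$ plus noise. So $I(Y;\tilde Y|X)=\frac k2\log(1+R)$. Under (ii), the same description holds once the color $c_{a(v)}$ is also given. So $I(Y;\tilde Y|X)\le\log|\mathcal C|+\frac12\log(1+R)$. In both cases, (15) gives

$$I(X;\tilde Y)=I(Y;\tilde Y)-I(Y;\tilde Y|X)\ge(1-\epsilon)I_0.$$

*NO case.* Let $\Phi$ be arbitrary and put $w=(w_1,\dots,w_k)$. Under (i), $H(v,c)\le k$. Under (ii), $X=w$ is independent of $(v,c)$. Either way,

$$I(X;\tilde Y)\le k+I(w;\tilde Y\mid v,c).$$

Given $(v,c)$, the pairs $(w_j,y_j)$ are independent. Expand the last term by the chain rule. Revealing all the other pairs can only increase the $j$th summand, and their contributions can then be subtracted from $\tilde Y/\sigma$. Therefore

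$$I(X;\tilde Y)\le k+\sum_j\mathbb E_v\,\iota_{j,v},\tag{17}$$

where $\iota_{j,v}$ denotes $I(w_j;\,y_j+W/\sigma\mid c)$ with the vertex fixed at $v$.

Fix $j$, $v$ and $c$. Given $w_j$, the vector $y_j$ is a centered Gaussian with covariance $\sum_{\gamma\in\mathcal C}M_\gamma$, where

$$M_\gamma=\sum_{a:\,c_a=\gamma}\Psi_{j,v,a}\,u_\gamma u_\gamma^T\,\Psi_{j,v,a}^T,\qquad u_\gamma=\chi(w_{j0}+\gamma w_{j1}).$$

The $u_\gamma$ are uniform and pairwise independent, so the variances of the $M_\gamma$ add. Moreover $\|M_\gamma\|_F\le\operatorname{tr}M_\gamma$, and a uniform sign vector $u$ satisfies $\mathbb E(u^TAu)^2\le3(\operatorname{tr}A)^2$ for $A\succeq0$. Lemma 6 thus bounds the information for this coloring by

$$\frac34\sum_{\gamma\in\mathcal C}\Big(\sum_{a:\,c_a=\gamma}P_{j,v,a}\Big)^2.$$

Average over $c$, noting that two distinct symbols share a color with probability $1/(2R^4)$. Together with $H(w_j)\le2R^2$, this gives

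$$\iota_{j,v}\le\min\Big\{2R^2,\ \sum_aP_{j,v,a}^2+\frac{P_{j,v}^2}{2R^4}\Big\}.\tag{18}$$

If $\max_aP_{j,v,a}<1/R$, then (18) and $\min\{x,y\}\le\sqrt{xy}$ yield

$$\iota_{j,v}\le\frac{P_{j,v}}R+\min\Big\{2R^2,\frac{P_{j,v}^2}{2R^4}\Big\}\le\frac{2P_{j,v}}R.$$

For each $j$, the matrices $(\Psi_{j,v,a})_{v,a}$ satisfy (8), because of the factor $\Pi$ in $\Psi$. By Lemma 5 with $\tau=1/R$, the remaining vertices form a fraction at most $(1+RP_j)/(2R^4)$. Each of them has $\iota_{j,v}\le2R^2$. Hence

$$\mathbb E_v\,\iota_{j,v}\le\frac{2P_j}R+\frac{1+RP_j}{R^2}\le1+\frac{3P_j}R.$$

Substituting in (17) and using (16), we obtain

$$I(X;\tilde Y)\le2k+3k\,\omega(\Phi)\le\frac6R\big(1+\omega(\Phi)\big)I_0\le\epsilon\big(1+\omega(\Phi)\big)I_0.\qquad\square$$

### A.3 Proof of Corollary 3

Apply Theorem 2 with a small parameter $\epsilon'$. For $\beta<0$, a YES instance has $\mathrm{OPT}(\beta)\ge(1+|\beta|)(1-\epsilon')I_0$, since $I(Y;\tilde Y)\ge I(X;\tilde Y)$. In a NO instance, every $\Phi$ with $\omega(\Phi)\le1$ has $\mathrm{ITM}(\Phi,\beta)\le(|\beta|+2\epsilon')I_0$. For $0\le\beta<1$, the corresponding bounds are $(1-\epsilon'-\beta)I_0$ and $2\epsilon'I_0$.

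The metric of a returned matrix can be estimated to within one nat in randomized polynomial time, using (14) and $I(X;\tilde Y)=H(X)-H(X|\tilde Y)$. One nat is at most $\epsilon'I_0$. For small $\epsilon'$, an algorithm as in (a) would therefore separate the two cases, giving $\mathrm{NP}\subseteq\mathrm{BPP}$.

Part (b) follows from Theorem 1 with $\eta=1/|\beta|$. Use (6) when $r\le m/C$, and use (5) when $\beta\ge-3$, where $\alpha(\beta)\le3/4$.

For (c), let $m'=\lceil C\max\{m,\kappa\}\rceil$. Designing $m'$ rows with energy $m$ is equivalent to designing $m'$ rows with energy $m'$ and noise variance $\sigma^2m'/m$. The optimal $m$-row matrix, padded with zeros, has rank at most $m'/C$, so (6) applies. □
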